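# Uniform Stability of S-estimation in Linear Models with Misspecified Covariance Structures

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when S-estimators in balanced linear models are stable uniformly over all normal error distributions, including those whose covariance matrix lies outside the model. We assume a common design matrix, and treat linear covariance structures and structures with non-negative variance components. The deciding condition is that the column spaces of the positive semidefinite matrices in the model are closed under intersection. For linear structures we show that this condition characterizes Seely's quadratic subspaces.

If the condition holds, the uniform breakdown point has its usual value. For quadratic subspaces and losses such as the biweight, the S-functional is also unique on a neighborhood of fixed radius of every such normal distribution. If the condition fails, as it does for stationary covariances in dimension three or more, the uniform breakdown point is zero for every loss. Solutions that differ by an arbitrarily large factor then occur arbitrarily close to the normal family. The instability is shared by all methods that approximately minimize the determinant of a covering matrix, and a two-step estimator avoids it.

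## 1 Introduction

Repeated measurements on independent subjects are often described by a linear model $y_i=X\beta+u_i$, in which the covariance matrix of $u_i\in\mathbb R^k$ has a prescribed form $V(\theta)$. Mixed effects models and stationary time series are the standard examples. In practice the form of $V(\theta)$ is a working assumption, and one would like a robust method to remain stable when it is wrong.

Lopuhaä, Gares and Ruiz-Gazen [13] developed a general theory of S-estimators in these models, and MM-estimators followed in [11, 12]. For a given sample, the breakdown point found in [13] does not depend on the covariance structure. Consistency is obtained far beyond elliptical distributions, provided that the S-functional is unique. Uniqueness is verified there for elliptical distributions whose scatter matrix belongs to the model, using a theorem of Davies [8]. Tatsuoka and Tyler [19] obtained uniqueness for certain non-elliptical distributions, without constraints on the scatter matrix.

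For an unstructured covariance, affine equivariance makes such results uniform over all normal distributions. We ask how much of this uniformity survives when a structure is imposed. For linear structures and for non-negative variance components, the answer is a dichotomy governed by one algebraic condition, called (I) below.

When (I) holds, the uniform breakdown point is $\min(r,1-r)$, where $r$ is the usual tuning ratio. When (I) fails it is zero, and no sample size makes the S-estimator uniformly tight. For linear structures and the biweight loss, (I) is also necessary and sufficient for uniqueness on a neighborhood of fixed radius of the normal family. Thus Theorems 2–4 of [13] have uniform versions for precisely those linear structures that are quadratic.

The negative results concern misspecification. The normal distributions involved arise from the model by adding one omitted random effect, whose relative variance grows with the size of the instability. There is no conflict with [13], where the uncontaminated sample or distribution is fixed.

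Quadratic subspaces were introduced by Seely [16] in the theory of unbiased estimation. Their role in likelihood inference is studied in [4, 10, 18], and a condition resembling (I) appears in Tjur's treatment of orthogonal designs [20]. The closest earlier negative results concern multiple local maxima of the normal likelihood in particular linear structures [17, 21]. Our lower bound concerns global solutions and covers every structure of our two types that violates (I). It applies to maximum likelihood as well.

Section 2 describes the structures and Section 3 contains the definitions. The general lower bound is in Section 4. Sections 5 and 6 treat breakdown, uniqueness and consistency, and Section 7 gives an estimator that is stable for all our structures. The proofs are in the Appendix.

## 2 Covariance structures

Let $X$ be a fixed $k\times q$ matrix of rank $q$. We write $\mathrm{PDS}(k)$ for the positive definite matrices, $\preceq$ for the Loewner order, $\lambda_1$ for the largest eigenvalue, and $\Pi_U$ for the orthogonal projection on a subspace $U$. The model for the covariance is $\mathcal V=\mathcal C\cap\mathrm{PDS}(k)$, assumed non-empty, where the cone $\mathcal C$ is of one of two types.

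- **(L)** $\mathcal C$ consists of the positive semidefinite members of a linear space $\mathcal L$ of symmetric matrices.
- **(N)** $\mathcal C=\{\sum_{j=1}^l\theta_jL_j:\theta_j\ge0\}$, with $L_1,\dots,L_l$ positive semidefinite.

Type (L) is the linear structure of [13]. Let $\mathcal U=\{\operatorname{col}A:A\in\mathcal C\}$ be the family of column spaces. Our condition is the following.

- **(I)** If $U_1,U_2\in\mathcal U$, then $U_1\cap U_2\in\mathcal U$.

We call $\mathcal L$ *quadratic* if $BV^{-1}B\in\mathcal L$ for all $B\in\mathcal L$ and $V\in\mathcal V$. When $I_k\in\mathcal L$, this is equivalent to Seely's requirement that $\mathcal L$ is closed under squaring. Let $V:V'=(V^{-1}+V'^{-1})^{-1}$ denote the parallel sum.

**Lemma 1.**

1. *A structure of type (L) satisfies (I) if and only if $\mathcal L$ is quadratic.*
2. *If a structure of either type satisfies (I), there is an $H<\infty$ such that for all $V,V'\in\mathcal V$ some $W\in\mathcal V$ satisfies $V:V'\preceq W\preceq H(V:V')$. For type (L) one may take $H=1$.*

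**Example 1.** The unstructured model and compound symmetry are quadratic. So is $\theta_1zz^T+\theta_2R$, with a known vector $z$ and known $R\in\mathrm{PDS}(k)$, which is the simulation model of [13].

**Example 2.** For $\sigma_0^2I_k+\sum_j\sigma_j^2Z_jZ_j^T$ with $\sigma_j^2\ge0$, the family $\mathcal U$ consists of $\mathbb R^k$ and all sums of spaces $\operatorname{col}Z_j$. Suppose each subject is measured on a complete two-way grid, with random row and column effects. The two column spaces meet in the constant vectors, so (I) fails. Adding a random intercept restores (I).

The model for the lead data in [13] has $k=4$ and three linearly independent, non-orthogonal vectors $Z_j$. As a structure of type (N) it satisfies (I). As a structure of type (L) it does not, because $(Z_1Z_1^T+Z_2Z_2^T)^2\notin\mathcal L$.

**Example 3.** Consider the stationary (Toeplitz) structure with $k\ge3$. The members of $\mathcal C$ are the matrices $\int e(\omega)e(\omega)^*\,d\nu(\omega)$, where $e(\omega)=(e^{ij\omega})_{j=0}^{k-1}$ and $\nu$ is a finite symmetric measure on the circle [9]. Any $k$ distinct vectors $e(\omega)$ are independent. Hence the proper subspaces in $\mathcal U$ are the spaces $U_\Omega$ of real vectors in the span of $\{e(\omega):\omega\in\Omega\}$, for symmetric sets $\Omega$ with $|\Omega|<k$. Moreover, $U_{\Omega'}\subset U_\Omega$ only if $\Omega'\subset\Omega$.

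Take $\Omega_1=\{0,\pi\}$ for odd $k$ and $\Omega_1=\{\pm\pi/2\}$ for even $k$. Take a disjoint symmetric set $\Omega_2$ of size $k-1$. Then $U_{\Omega_1}\cap U_{\Omega_2}$ is a line. By independence it lies in no $U_{\Omega'}$ with $\Omega'\subsetneq\Omega_i$. Therefore (I) fails.

## 3 Definitions

The loss function always satisfies the following condition, which allows the jump function of the minimum volume ellipsoid.

- **(R1)** $\rho:[0,\infty)\to[0,a_0]$ is non-decreasing and left-continuous, $\rho(0+)=0$, and $\rho(d)=a_0>0$ for $d>c_0$.

Fix $0<b_0<a_0$. Put $r=b_0/a_0$, $g(s)=1-\rho(\sqrt s)/a_0$, and

$$G_P(\beta,V)=\int g\big((y-X\beta)^TV^{-1}(y-X\beta)\big)\,dP(y).$$

The S-functional $(\beta(P),V(P))$ of [13] is any solution of

$$\min_{\beta\in\mathbb R^q,\ V\in\mathcal V}\det V\qquad\text{subject to}\qquad G_P(\beta,V)\ge1-r. \tag{3.1}$$

The S-estimator $(\beta_n,V_n)$ is a measurable choice of solution at the empirical measure $\mathbb P_n$, defined arbitrarily if there is none.

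We compare positive definite matrices by

$$\Delta(V,V')=\min\{M\ge1:\ V/M\preceq V'\preceq MV\}.$$

For distributions, $\|P-P'\|$ is the supremum of $|P(E)-P'(E)|$ over closed ellipsoids $E$. Finally, $\mathcal N$ is the family of all $N(X\beta_0,\Sigma)$ with $\beta_0\in\mathbb R^q$ and $\Sigma\in\mathrm{PDS}(k)$.

## 4 A lower bound for minimum determinant methods

Let $m(\Sigma)=\min\{\det V:V\in\mathcal V,\ V\succeq\Sigma\}$. For $K\ge1$, we call $V\in\mathcal V$ a *$K$-cover* of $\Sigma$ if

$$V\succeq\Sigma/K\qquad\text{and}\qquad\det V\le K\,m(\Sigma).$$

**Lemma 2.** *Let $0\le\epsilon<\min(r,1-r)$. There is a $K=K(k,\rho,r,\epsilon)$ such that (3.1) has a solution whenever $\|P-N(X\beta_0,\Sigma)\|\le\epsilon$. For every solution, $V$ is a $K$-cover of $\Sigma$ and $\|V^{-1/2}X(\beta-\beta_0)\|\le K$.*

Maximum likelihood also produces covers. A minimizer of $\log\det V+\operatorname{tr}(V^{-1}\Sigma)$ over $\mathcal V$ satisfies $\operatorname{tr}(V^{-1}\Sigma)=k$. It follows that $V\succeq\Sigma/k$ and $\det V\le m(\Sigma)$. The next theorem therefore applies to both methods.

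**Theorem 1.** *Consider a structure of type (L) or (N).*

*(i) If (I) holds, any two $K$-covers of the same matrix satisfy $\Delta(V,V')\le K(2KH)^k$.*

*If (I) fails, there is a subspace $U$ with the following properties. Let $\mathcal S=\{\Pi_U+V:V\in\mathcal V\}$, let $K,M\ge1$, and let $T$ be any map that assigns to each $\Sigma\in\mathcal S$ a $K$-cover of $\Sigma$.*

*(ii) For every $\eta>0$ there are $\Sigma,\Sigma'\in\mathcal S$ with*
$$\Delta(\Sigma,\Sigma')\le1+\eta\qquad\text{and}\qquad\Delta(T(\Sigma),T(\Sigma'))>M.$$

*(iii) If $\mathcal U$ is finite, as it is for type (N), or if the structure is Toeplitz, then $\Sigma$ in (ii) can be chosen independently of $\eta$.*

The members of $\mathcal S$ are the covariances of the model with one additional random effect, supported on $U$.

The idea behind (ii) is that $U$ lies in two different minimal members of $\mathcal U$. As the additional effect becomes dominant, a stable method can be trapped near either one. The two resulting fits move infinitely far apart, while the matrices being fitted stay at a bounded distance.

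## 5 Global robustness: the uniform breakdown point

Let $b(\epsilon)$ be the supremum of

$$\Delta\big(V(P_0),\,V((1-\epsilon)P_0+\epsilon Q)\big)$$

over $P_0\in\mathcal N$, all distributions $Q$ and all choices of solutions. Set $b(\epsilon)=\infty$ if a solution can fail to exist. The *uniform breakdown point* is $\epsilon^*=\inf\{\epsilon>0:b(\epsilon)=\infty\}$.

**Theorem 2.** *For a structure of type (L) or (N), and $\rho$ satisfying (R1),*

$$\epsilon^*=\begin{cases}\min(r,1-r)&\text{if (I) holds},\\[2pt] 0&\text{otherwise.}\end{cases}$$

**Remark 5.1.** The value zero is not caused by an unfortunate choice among solutions. The proof gives contaminations at which all solutions are far from a given $V(P_0)$. Misspecification of $P_0$ is essential, however. If $\Sigma\in\mathcal V$, then $m(\Sigma)=\det\Sigma$, and every $K$-cover satisfies $\Delta(V,\Sigma)\le K^k$.

## 6 Uniqueness and consistency

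**Theorem 3.** *Consider a structure of type (L) or (N) that violates (I), and let $\rho$ satisfy (R1). Let $M\ge1$.*

*(i) For every $0<\epsilon<\min(r,1-r)$, there are $\Sigma\in\mathcal S$ and a mixture $Q$ of at most three non-singular centered normal distributions, such that (3.1) at $P=(1-\epsilon)N(0,\Sigma)+\epsilon Q$ has solutions $(0,V)$ and $(0,V')$ with $\Delta(V,V')\ge M$. The covariance matrix of $P$ can be taken in $\mathcal V$.*

*(ii) If $\mathcal U$ is finite or the structure is Toeplitz, two such solutions also occur at $P=N(0,\Sigma)$ for some $\Sigma\in\mathcal S$.*

The distribution in (i) satisfies the mean and covariance assumptions of the model exactly, because a diffuse component compensates for the omitted effect.

For the converse we need a smooth loss.

- **(R2)** $g$ is twice continuously differentiable on $[0,\infty)$, and $w\mapsto e^{aw^2}g(w^2)$ is log-concave on $\mathbb R$ for some $a>0$.

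Tukey's biweight has $g(s)=(1-s/c_0^2)_+^3$ and satisfies (R2) with $a=3/c_0^2$.

**Theorem 4.** *Consider a quadratic structure of type (L), and let $\rho$ satisfy (R1)–(R2). For each $\eta>0$ there is an $\epsilon_0=\epsilon_0(k,\rho,r,\eta)>0$ with the following property. If $P_0=N(X\beta_0,\Sigma)\in\mathcal N$ and $\|P-P_0\|\le\epsilon_0$, then (3.1) has exactly one solution at $P$, and*

$$\Delta(V(P),V(P_0))\le1+\eta,\qquad\|V(P_0)^{-1/2}X(\beta(P)-\beta_0)\|\le\eta.$$

We make no uniqueness claim for structures of type (N) that satisfy (I). For the estimator, the dichotomy takes the following form.

**Corollary 1.** *Let the observations be independent with distribution $P_0\in\mathcal N$.*

*(i) Under the conditions of Theorem 4, for each $\eta>0$, the probability that the S-estimator is unique and $\Delta(V_n,V(P_0))\le1+\eta$ tends to one uniformly over $\mathcal N$.*

*(ii) Under the conditions of Theorem 3, for every $n\ge n_0(k,r)$ and every $M\ge1$, there is a $P_0\in\mathcal N$ with*
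$$\sup_{V\in\mathcal V}\Pr\{\Delta(V_n,V)\le M\}\le2/3.$$

## 7 A stable two-step estimator

Let $(\tilde\beta(P),\Gamma(P))$ solve (3.1) with $\mathrm{PDS}(k)$ in place of $\mathcal V$. Define $\tilde V(P)=D(\Gamma(P))$, where

$$D(\Gamma)=\operatorname*{arg\,max}_{V\in\mathcal V}\ \{\log\det V-\operatorname{tr}(\Gamma^{-1}V)\}.$$

The map $D$ is the dual likelihood fit of Christensen [5]. Its uniqueness, and its efficiency when applied to the sample covariance, are known; see [17]. The property we need is the following uniform bound.

**Theorem 5.** *For every structure of type (L) or (N), $D$ is the identity on $\mathcal V$, and $\Delta'=\Delta(D(\Gamma),D(\Gamma'))$ satisfies*

$$\Delta'+1/\Delta'-2\le2k\,(\Delta(\Gamma,\Gamma')-1). \tag{7.1}$$

*Consequently, under (R1), $\tilde V$ has uniform breakdown point at least $\min(r,1-r)$. Under (R1)–(R2), the conclusions of Theorem 4 and Corollary 1(i) hold for $(\tilde\beta,\tilde V)$.*

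*For type (L), suppose that the conditions of [13, Corollary 6] hold for both the structured and the unstructured model. In particular, the distribution is elliptical with scatter matrix in $\mathcal V$. Then the resulting estimators of $\beta$ and $\theta$ each have the same limit distribution as the corresponding structured S-estimator.*

Hence the failure in Theorem 2 is caused by minimizing the determinant within the structure. For linear structures it can be removed at no asymptotic cost at the model.

## Appendix A. Proofs and technical lemmas

For $U\in\mathcal U$, let $\mathcal C_U=\{A\in\mathcal C:\operatorname{col}A\subset U\}$. Viewed on the space $U$, this is a structure of the same type as $\mathcal C$. Its column spaces are the members of $\mathcal U$ contained in $U$.

We use the formula [2]

$$x^T(V:V')x=\min_{u+v=x}\,(u^TVu+v^TV'v).$$

It shows that the parallel sum is monotone, and that $V,V'\succeq A\succeq0$ implies $V:V'\succeq A/2$.

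### Proof of Lemma 1

*Type (L).* Both properties are invariant under congruence, so any given $V\in\mathcal V$ may be taken to be $I_k$.

Suppose $\mathcal L$ contains $I_k$ and is closed under squaring. It is then closed under $AB+BA$. So it contains all polynomials in its members, and hence all functions of them. In particular it contains $I_k:V'$, which gives part 2 for quadratic structures. For $U_1,U_2\in\mathcal U$ it contains $\Pi_{U_1}+\Pi_{U_2}$, whose spectral projection for the value 2 is $\Pi_{U_1\cap U_2}$. This gives (I).

Conversely, assume (I) and use induction on $k$. Let $B\in\mathcal L$ have distinct eigenvalues $\mu_1>\dots>\mu_s$ and spectral projections $E_1,\dots,E_s$. We claim that $E_1\in\mathcal L$. This is clear if $s=1$.

Otherwise, $A=B-\mu_sI_k$ and $\mu_1I_k-B$ lie in $\mathcal C$, with column spaces $U=\ker E_s$ and $\ker E_1$. By (I), some $A'\in\mathcal C$ has column space $U'=\ker E_s\cap\ker E_1$.

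Let $\mathcal L_U$ consist of the members of $\mathcal L$ with column space in $U$. By induction, the space $A^{-1/2}\mathcal L_UA^{-1/2}$ of operators on $U$ is closed under squaring, and it contains the identity. Since $U'$ is invariant under $A$, the operator $A^{-1/2}A'A^{-1/2}$ has column space $U'$. The projection on its kernel in $U$ is $E_1$, which therefore lies in $A^{-1/2}\mathcal L_UA^{-1/2}$. Thus

$$(\mu_1-\mu_s)E_1=A^{1/2}E_1A^{1/2}\in\mathcal L.$$

Applying the claim to $B-(\mu_1-\mu_2)E_1$ gives $E_1+E_2\in\mathcal L$, and so on. Hence all $E_j$ lie in $\mathcal L$, and so does $B^2$.

*Type (N).* Let $V=\sum\theta_jL_j$ and $V'=\sum\theta_j'L_j$. For $t>0$ put $U(t)=\sum_{\theta_j\ge t}\operatorname{col}L_j$, and define $U'(t)$ in the same way.

Any two chains of subspaces have a common adapted basis. So there are a basis $e_1,\dots,e_k$ and positive numbers $v_i,v_i'$ with

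$$U(t)=\operatorname{span}\{e_i:v_i\ge t\},\qquad U'(t)=\operatorname{span}\{e_i:v_i'\ge t\}.$$

Fix one basis for each of the finitely many pairs of chains in $\mathcal U$. For each $U\in\mathcal U$, fix one $A_U\in\mathcal C$ with column space $U$. Write $\asymp$ for two-sided Loewner bounds with constants depending only on these choices and on the $L_j$.

Let $t$ run over the at most $2l$ positive values among the $\theta_j$ and $\theta_j'$. These include all $v_i$ and $v_i'$. Then

$$V\asymp\sum_t t\sum_{\theta_j\ge t}L_j\asymp\sum_t t\sum_{v_i\ge t}e_ie_i^T\asymp\sum_iv_ie_ie_i^T,$$

and similarly for $V'$. By (I),

$$V:V'\asymp\sum_i\min(v_i,v_i')\,e_ie_i^T\asymp\sum_t t\,A_{U(t)\cap U'(t)}\in\mathcal V.$$

A fixed multiple of the last matrix is the required $W$. ∎

### Proof of Lemma 2

This is an invariant version of the compactness argument in [13, Lemma 1]. Let $P_0=N(X\beta_0,\Sigma)$. The integrand of $G_P$ is a mixture of indicators of ellipsoids, so $|G_P-G_{P_0}|\le\epsilon$.

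For standard normal $z$, put $\gamma(t)=\mathbb E\,g(\|z\|^2/t)$. This function increases strictly to 1. Choose $t_0$ with $\gamma(t_0)\ge1-r+\epsilon$. Then $(\beta_0,t_0V)$ is feasible whenever $V\in\mathcal V$ and $V\succeq\Sigma$. So the infimum in (3.1) is at most $t_0^km(\Sigma)$.

If $G_{P_0}(\beta,V)\ge p>0$, the ellipsoid $E=\{y:\|V^{-1/2}(y-X\beta)\|\le c_0\}$ has $P_0(E)\ge p$. Projecting on a direction $v$ and bounding the normal density gives $p\le c_0(v^TVv/v^T\Sigma v)^{1/2}$. Therefore

$$G_{P_0}(\beta,V)\ge p\quad\Longrightarrow\quad V\succeq(p/c_0)^2\,\Sigma. \tag{A.1}$$

For feasible pairs this applies with $p=1-r-\epsilon$. If $\Pr(\|z\|>s)<p$, then $E$ meets $\{y:\|\Sigma^{-1/2}(y-X\beta_0)\|\le s\}$. Hence $\|V^{-1/2}X(\beta-\beta_0)\|\le c_0+sc_0/p$.

Finally, $G_P$ is upper semicontinuous. So the feasible pairs with determinant at most a given bound form a compact set, and the minimum is attained. ∎

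### Forks

A *fork* consists of a subspace $U$ and two distinct minimal members $U_1,U_2$ of $\{U'\in\mathcal U:U'\supset U\}$, such that $\mathcal C_{U_1}$ and $\mathcal C_{U_2}$ satisfy (I). Write $\Pi_i=\Pi_{U_i}$, and fix $A_i\in\mathcal C_{U_i}$ with $A_i\succeq\Pi_i$. Distances between subspaces are operator norms of differences of projections.

**Lemma A.1.** *If (I) fails, a fork exists. For every fork there is a $c\in(0,1]$ such that*

$$A\in\mathcal C_{U_i},\quad A\succeq\Pi_U\quad\Longrightarrow\quad A\succeq c\,\Pi_i. \tag{A.2}$$

*If $\mathcal U$ is finite or the structure is Toeplitz, the fork can be chosen so that $U_1$ is isolated among the members of $\mathcal U$ containing $U$.*

*Proof.* Take a minimal $U^*\in\mathcal U$ for which $\mathcal C_{U^*}$ violates (I). It contains $U_1',U_2'\in\mathcal U$ with $U=U_1'\cap U_2'\notin\mathcal U$. Both are proper subspaces of $U^*$, so each $\mathcal C_{U_i'}$ satisfies (I). Let $U_i$ be the smallest member of $\mathcal U$ between $U$ and $U_i'$. Then $U_1\cap U_2=U\notin\mathcal U$, so $U_1\ne U_2$. This is a fork.

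For (A.2), work on $U_i$. By minimality, every member of $\mathcal C_{U_i}$ that dominates a positive multiple of $\Pi_U$ is positive definite on $U_i$. Lemma 1 gives $W\in\mathcal C_{U_i}$ with $A:A_i\preceq W\preceq H(A:A_i)$. Thus $W$ lies in the compact set

$$\{W\in\mathcal C_{U_i}:\ \Pi_U/2\preceq W\preceq HA_i\}.$$

All members of this set are positive definite on $U_i$, so they dominate $c'\Pi_i$ for a fixed $c'>0$. Now use $A\succeq A:A_i\succeq W/H$.

Isolation is trivial for finite $\mathcal U$. In the Toeplitz case, the two spaces of Example 3 and their intersection form a fork. For $k\ge4$, a second two-dimensional $U_\Omega$ containing $U$ would give a dependence among at most four vectors $e(\omega)$, which is impossible. For $k=3$, every other two-dimensional $U_\Omega$ contains $(1,0,-1)^T$, which is orthogonal to $U_{\{0,\pi\}}$. ∎

### Proof of Theorem 1

*Part (i).* We have $V:V'\succeq\Sigma/(2K)$. With $W$ from Lemma 1, $2KW\succeq\Sigma$. Hence

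$$m(\Sigma)\le(2KH)^k\det(V:V')=\frac{(2KH)^k\det V}{\det(I_k+V'^{-1}V)}\le\frac{(2KH)^kK\,m(\Sigma)}{\lambda_1(V'^{-1}V)}.$$

The same holds with $V$ and $V'$ interchanged.

For (ii) and (iii), take the fork from Lemma A.1 and $A_0\in\mathcal V$ with $A_0\succeq I_k$. For $\delta,\tau\in(0,1]$ and $i=1,2$, define

$$\Sigma_i(\delta)=\Pi_U+\delta(A_i+\tau A_0)\in\mathcal S.$$

Let $k_i=\dim U_i$ and $d_i=k-k_i\ge1$. Call a matrix *$i$-regular* if its $k_i$ largest eigenvalues are at least $c/(2K)$. The constants $C$ and $C_1$ below do not depend on $\delta$ or $\tau$.

*Step 1: regular covers.* Since $\Sigma_i(\delta)\preceq2A_i+\delta\tau A_0\in\mathcal V$, we have $m(\Sigma_i(\delta))\le C(\delta\tau)^{d_i}$.

Let $V$ be an $i$-regular $K$-cover of $\Sigma_i(\delta)$. All its eigenvalues are at least $\delta\tau/K$. The determinant bound then shows that $\lambda_1(V)\le C$, and that the $d_i$ smallest eigenvalues are at most $C\delta\tau$.

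Let $E$ be the span of the $k_i$ leading eigenvectors. For a unit vector $v\perp E$,

$$\delta\|\Pi_iv\|^2/K\le v^TVv\le C\delta\tau.$$

Since $\dim E=\dim U_i$ and $V\preceq C(\Pi_E+\tau I_k)$, it follows that

$$\|\Pi_E-\Pi_i\|\le C_1\sqrt\tau,\qquad V\preceq C_1(\Pi_i+\tau I_k). \tag{A.3}$$

*Step 2: a criterion for regularity.* For each $h<\infty$ there is an $\omega(h)>0$ such that

$$V\in\mathcal C,\quad\Pi_U/K\preceq V\preceq h(\Pi_i+\omega(h)I_k)\quad\Longrightarrow\quad V\text{ is }i\text{-regular}. \tag{A.4}$$

Indeed, as $\omega\to0$, limit points of such matrices lie in $\mathcal C_{U_i}$. By (A.2) they dominate $c\Pi_i/K$.

*Step 3: trapping.* Suppose that (ii) or (iii) fails. In either case, each $\Sigma\in\mathcal S$ has a neighborhood in $\mathcal S$ on which $\Delta(T(\Sigma),T(\cdot))\le M$. By compactness, every segment in $\mathcal S$ can be divided into finitely many steps, over each of which $T$ changes by a factor at most $M^2$.

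Fix $\tau\le\omega(M^2C_1)$ with $2C_1\sqrt\tau<\|\Pi_1-\Pi_2\|$. The matrix $T(\Sigma_i(1))\succeq\Pi_i/K$ is $i$-regular. By (A.3) and (A.4), regularity is preserved at each step along the segment from $\Sigma_i(1)$ to $\Sigma_i(\delta)$. So $T(\Sigma_i(\delta))$ is $i$-regular for every $\delta$.

Along a sequence $\delta\to0$, we have $T(\Sigma_i(\delta))\to W_i\in\mathcal C$ for $i=1,2$. By Step 1, $W_i$ has rank $k_i$. Its column space contains $U$ and is within $C_1\sqrt\tau$ of $U_i$. Hence

$$\operatorname{col}W_1\ne\operatorname{col}W_2. \tag{A.5}$$

*Step 4: part (ii).* Suppose (ii) fails for some $\eta$. We have $\Delta(\Sigma_1(\delta),\Sigma_2(\delta))\le C/\tau$. So the segment joining these two matrices can be divided into $J$ steps with $\Delta\le1+\eta$, where $J$ does not depend on $\delta$. Then

$$\Delta\big(T(\Sigma_1(\delta)),T(\Sigma_2(\delta))\big)\le M^J.$$

In the limit, $M^{-J}W_1\preceq W_2\preceq M^JW_1$, which contradicts (A.5).

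*Step 5: part (iii).* Since $U_1$ is isolated, we may take $\tau$ so small that $\operatorname{col}W_1=U_1$.

Each $\Sigma$ on the segment of Step 4 satisfies $\Sigma\succeq\Pi_U+\delta\tau I_k$ and $m(\Sigma)\le(C/\tau)^km(\Sigma_1(\delta))$. As in Step 1, there is an $h=h(\tau)$ such that every 1-regular $K$-cover of such a $\Sigma$ has largest eigenvalue at most $h/2$, and has $d_1$ eigenvalues at most $h\delta$. Consider the condition

$$\Pi_U/K\preceq V\preceq M^2h(\Pi_1+\omega I_k). \tag{A.6}$$

For $\omega\le\omega(M^2h)$ it implies that $V\in\mathcal C$ is 1-regular. If $V$ also has rank $k_1$, its column space is within $(2KM^2h\omega/c)^{1/2}$ of $U_1$. Fix $\omega$ so small that this forces $\operatorname{col}V=U_1$.

Now consider $K$-covers of points on the segment that satisfy (A.6). As $\delta\to0$, each of their limit points has rank $k_1$. It therefore has column space $U_1$ and is at most $h\Pi_1/2$. Thus, for small $\delta$, all these covers satisfy the stronger bound

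$$V\preceq h(\Pi_1+\omega I_k).$$

The stronger bound holds for $T(\Sigma_1(\delta))$ when $\delta$ is small and in our sequence, because $W_1\preceq h\Pi_1/2$. It then propagates along the segment, one step at a time, to $T(\Sigma_2(\delta))$. So $W_2$ is one of the limit points above, and $\operatorname{col}W_2=U_1$. This contradicts (A.5). ∎

### Proof of Theorem 3

For a finite mixture $P$ of non-singular centered normal distributions, Anderson's inequality [1] gives $G_P(\beta,V)\le G_P(0,V)$. We may thus fix $\beta=0$. We write $G_P(V)$, and $G_\Sigma(V)$ when $P=N(0,\Sigma)$. The function $G_P$ is continuous, and $G_P(tV)$ is strictly increasing in $t$.

We need a closedness property. Suppose $P_j\to P$ in total variation, and solutions $V_j$ at $P_j$ converge to a positive definite $V$. Then $V$ is a solution at $P$. Indeed, $V$ is feasible. If $V'$ is feasible at $P$ and $t>1$, then $tV'$ is eventually feasible at $P_j$, so $\det V\le t^k\det V'$.

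*Part (ii).* Let $T(\Sigma)$ be a solution at $N(0,\Sigma)$. By Lemma 2 and Theorem 1(iii), there are $\Sigma_j\to\Sigma$ with $\Delta(T(\Sigma_j),T(\Sigma))>M$. The covers $T(\Sigma_j)$ stay in a compact subset of $\mathrm{PDS}(k)$. Any limit point is the required second solution.

*Part (i).* Put $\alpha=\epsilon\gamma(1)/3$, and define $r'\in(0,1)$ by

$$(1-\epsilon)(1-r')+\alpha=1-r.$$

Choose $t>1$ so that $N(0,I_k)$ and $N(0,tI_k)$ are within $\alpha/4$ in total variation. Put $\zeta=\epsilon(\gamma(t)-\gamma(1))/3>0$. By (A.1) there is a constant $C$ such that, for all $V,W\in\mathrm{PDS}(k)$,

$$G_W(V)\ge\gamma(1)/4,\quad\det V\le t^k\det W\quad\Longrightarrow\quad\Delta(V,W)\le C. \tag{A.7}$$

Let $T(\Sigma)$ be a solution at $N(0,\Sigma)$ with $r'$ in place of $r$. By Lemma 2 it is a $K$-cover. Theorem 1(ii) gives $\Sigma_0,\Sigma_1\in\mathcal S$ with $\Delta(\Sigma_0,\Sigma_1)\le2$, whose normal distributions are within $\zeta$ in total variation, and whose images under $T$ are as far apart as we wish.

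Label them so that $V_0=T(\Sigma_0)$ has the larger determinant $d$. Let $V_1$ be the multiple of $T(\Sigma_1)$ with determinant $d$. The multiplier is bounded, since

$$d\le Km(\Sigma_0)\le K(2K)^k\det T(\Sigma_1).$$

So we can arrange that $\Delta(V_0,V_1)>MC^2$. By construction,

$$G_{\Sigma_0}(V_i)\ge1-r'-\zeta,\qquad G_{\Sigma_0}(V)\le1-r'\ \text{ for all }V\in\mathcal V\text{ with }\det V\le d. \tag{A.8}$$

Let $w=(w_0,w_1)$ run over the connected path $\{w_0,w_1\ge0,\ \max(w_0,w_1)=\epsilon/3\}$, and put $w_2=\epsilon-w_0-w_1\ge\epsilon/3$. Define

$$P_w=(1-\epsilon)N(0,\Sigma_0)+w_0N(0,V_0)+w_1N(0,V_1)+w_2N(0,\Lambda_w),$$

where $\Lambda_w=sV_0-(1-\epsilon)\Sigma_0/w_2$. Take $s$ so large that, for all $w$, $\Lambda_w$ is positive definite and $G_{\Lambda_w}(V)\le\alpha/4$ whenever $\det V\le t^kd$. This is possible because the density of $N(0,\Lambda_w)$ tends to zero uniformly. The covariance matrix of $P_w$ is $(w_0+sw_2)V_0+w_1V_1\in\mathcal V$.

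If $w_i=\epsilon/3$, then by (A.8),

$$G_{P_w}(tV_i)\ge(1-\epsilon)(1-r')-\zeta+\epsilon\gamma(t)/3=1-r.$$

Solutions at $P_w$ exist by Lemma 2, and each solution $V$ thus has $\det V\le t^kd$. Consequently

$$G_{\Sigma_0}(V)\le G_{\Sigma_0}(V/t)+\alpha/4\le1-r'+\alpha/4.$$

Feasibility now forces

$$w_0G_{V_0}(V)+w_1G_{V_1}(V)\ge\alpha/2.$$

By (A.7), $\Delta(V,V_i)\le C$ for some $i$ with $w_i>0$.

Let $F_i$ be the set of $w$ at which some solution satisfies $\Delta(V,V_i)\le C$. The sets $F_0$ and $F_1$ are closed and cover the path, and each contains an endpoint. Hence they intersect. At a common point there are two solutions with $\Delta>M$. ∎

### Proof of Theorem 2

If (I) fails, Theorem 3(i) gives $b(\epsilon)\ge\sqrt M$ for every $M$ and every small $\epsilon>0$. Moreover, at the two endpoints of the path above, all solutions are within a factor $C$ of $V_0$ and of $V_1$, respectively. At one of these endpoints, all solutions are therefore at least a factor $\sqrt M$ from a given $V(P_0)$, as claimed in Remark 5.1.

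If (I) holds, Lemma 2 and Theorem 1(i) give $b(\epsilon)<\infty$ for $\epsilon<\min(r,1-r)$. For $\epsilon>r$, take $Q=N(X\beta_0,sI_k)$. Feasibility requires $G_Q\ge(\epsilon-r)/\epsilon$, so by (A.1) the solutions diverge as $s\to\infty$. For $\epsilon>1-r$, a point mass at $X\beta_0$ makes every $(\beta_0,V)$ feasible, and no solution exists. ∎

### A concavity lemma

We use the inequality underlying the (B) theorem of Cordero-Erausquin, Fradelizi and Maurey [6], which is also the Gaussian case of [7, Theorem 3]. If a probability measure $\nu$ has an even log-concave density with respect to $N(0,\Lambda)$, and $f\in L^2(\nu)$ is smooth and even, then

$$\operatorname{Var}_\nu f\le\tfrac12\,\mathbb E_\nu[\nabla f^T\Lambda\nabla f]. \tag{A.9}$$

The use of matrix geodesics to prove uniqueness is borrowed from the theory of M-estimators of scatter [3].

**Lemma A.2.** *Assume (R1)–(R2). Let $y\sim N(0,\Sigma)$ with $\Sigma\succeq0$ possibly singular. For symmetric $B$, put $F(\mu,B)=\mathbb E\,g((y-\mu)^Te^B(y-\mu))$.*

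1. *$F$ is even in $\mu$, and $F(\mu,B)\le e^{-\kappa\|\mu\|^2}F(0,B)$ for some $\kappa=\kappa(B,\Sigma)>0$.*
2. *If $B\Sigma\ne0$, then $t\mapsto\log F(0,tB)$ has a strictly negative second derivative everywhere.*

*Proof.* Condition (R2) implies that $g'\le-ag$, and that $e^{a\|w\|^2}g(\|w\|^2)$ is log-concave in every dimension.

For part 1, write $y=\Sigma^{1/2}z$. The quadratic form $a\|e^{B/2}(\Sigma^{1/2}z-\mu)\|^2+\|z\|^2/2$ is positive definite in $(z,\mu)$. It remains so after subtracting $\kappa\|\mu\|^2$ for small $\kappa$. Marginals of log-concave functions are log-concave [15], so $e^{\kappa\|\mu\|^2}F(\mu,B)$ is log-concave. It is even, and hence maximal at zero.

For part 2, write $\Sigma=AA^T$ with $A$ of full column rank. Then $F(0,tB)=\phi(S(t))$, where

$$S(t)=A^Te^{tB}A,\qquad\phi(S)=\mathbb E\,g(z^TSz).$$

Fix $t$. The matrix $E=S''-S'S^{-1}S'$ is a Schur complement in the Gram matrix of $e^{tB/2}[A,\ BA]$, so $E\succeq0$. Put

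$$N(s)=S^{-1/2}\exp(-sS^{-1/2}S'S^{-1/2})S^{-1/2}.$$

At $s=0$, the curve $N(s)^{-1}$ has value $S$ and derivatives $S'$ and $S'S^{-1}S'$. Hence

$$\frac{d^2}{dt^2}\log\phi(S(t))=\frac{d^2}{ds^2}\log\phi(N(s)^{-1})\Big|_{s=0}+\frac{\mathbb E[g'(z^TSz)\,z^TEz]}{\phi(S)}. \tag{A.10}$$

The last term is non-positive, and it is negative unless $E=0$.

Up to a constant factor,

$$\phi(N^{-1})=\det(N)^{1/2}\int g(\|w\|^2)e^{-w^TNw/2}\,dw.$$

Let $\nu$ be the probability measure proportional to this integrand at $s=0$. Since $\log\det N(s)$ is linear and $N''=N'N^{-1}N'$, the first term on the right of (A.10) equals

$$\tfrac14\operatorname{Var}_\nu(w^TN'w)-\tfrac12\mathbb E_\nu[w^TN'N^{-1}N'w].$$

By (A.9) with $\Lambda=(N+2aI)^{-1}$, this is at most $-\frac12\mathbb E_\nu[w^TN'(N^{-1}-\Lambda)N'w]$. So it is non-positive, and negative unless $S'=0$. If $S'=0$, then $E=A^TBe^{tB}BA\ne0$. ∎

### Proof of Theorem 4

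Existence follows from Lemma 2. Consider any sequence of designs, quadratic structures and distributions $P_{0,j}\in\mathcal N$. Let $P_j$ and $P_j'$ be within $\epsilon_j\to0$ of $P_{0,j}$, and choose a solution at each.

After an affine transformation, $P_{0,j}=N(0,\Sigma_j)$ and the solution at $P_j$ has covariance $I_k$. The transformed space $\mathcal L_j$ contains $I_k$ and is closed under squaring. Its positive definite members are thus the matrices $e^{-B}$ with $B\in\mathcal L_j$. Write the two solutions as $(\mu_j,I_k)$ and $(\mu_j',e^{-B_j})$, with means in the column space $\mathcal M_j$ of the transformed design.

It suffices to prove two things along a subsequence. First, $\mu_j,\mu_j',B_j\to0$. Second, if $P_j=P_j'$ for all $j$, the two solutions eventually coincide.

By Lemma 2 and Theorem 1(i) with $H=1$, the sequences $\Sigma_j,\mu_j,\mu_j',B_j$ are bounded. Along a subsequence they converge to $\Sigma,\mu_*,\mu_*',B_*$, and the spaces converge to $\mathcal M$ and $\mathcal L$. The space $\mathcal L$ contains $I_k$ and is closed under squaring.

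Open half-spaces are increasing unions of closed balls. So $P_j$ and $P_j'$ converge weakly to $N(0,\Sigma)$, by the Cramér–Wold theorem. Define $F_j$ and $F_j'$ like $F$ in Lemma A.2, but with $y\sim P_j$ and $y\sim P_j'$. The integrand is twice continuously differentiable, with locally uniformly bounded support in $y$. Hence $F_j$ and $F_j'$ converge to $F$ locally uniformly, together with their first two derivatives.

A strictly feasible matrix can be shrunk. So at a solution the constraint is an equality, and no pair with the same or a smaller determinant is strictly feasible. In the limit, for $\mu\in\mathcal M$ and $B\in\mathcal L$,

$$F(\mu,B)\le F(\mu_*,0)=1-r\quad\text{if }\operatorname{tr}B\ge0,$$
$$F(\mu,B)\le F(\mu_*',B_*)=1-r\quad\text{if }\operatorname{tr}B\ge\operatorname{tr}B_*.$$

Lemma A.2(1) gives $\mu_*=\mu_*'=0$. Since $F(0,0)<1$, we have $\Sigma\ne0$. Then $F(0,B+tI_k)$ is strictly decreasing in $t$, which forces $\operatorname{tr}B_*=0$.

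Let $W=-\mathbb E[g'(\|y\|^2)yy^T]$. This matrix is positive semidefinite with the same column space as $\Sigma$. Stationarity at the origin gives $\operatorname{tr}(WB)=0$ for all $B\in\mathcal L$ of trace zero. Because $\mathcal L$ is closed under squaring, it follows that

$$\operatorname{tr}(WB^2)=\operatorname{tr}(W)\operatorname{tr}(B^2)/k>0\qquad\text{for all non-zero }B\in\mathcal L.$$

Thus $B\Sigma\ne0$ for all these $B$, and Lemma A.2(2) gives $B_*=0$.

The two parts of Lemma A.2 also show that the Hessian of $F$ at the origin is negative definite on $\mathcal M\times\{B\in\mathcal L:\operatorname{tr}B=0\}$. Here the mixed derivatives vanish because $F$ is even in $\mu$.

If $P_j=P_j'$, both solutions maximize $F_j$ on $\mathcal M_j\times\{B\in\mathcal L_j:\operatorname{tr}B=0\}$. Suppose they are distinct infinitely often. By Rolle's theorem, the second derivative of $F_j$ in the unit direction joining them vanishes at a point between them. In the limit this contradicts negative definiteness. ∎

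### Proof of Corollary 1

Ellipsoids form a Vapnik–Chervonenkis class. So $\|\mathbb P_n-P_0\|\to0$ in probability, uniformly in $P_0$ [14]. Part (i) now follows from Theorem 4.

For (ii), Lemma 2 gives $n_0$ and $K$ such that, for $n\ge n_0$, $V_n$ is a $K$-cover of $\Sigma$ with probability at least $1/2$. Suppose the claim fails for some $n\ge n_0$ and $M$. Then for each $\Sigma\in\mathcal S$ there is a $T(\Sigma)\in\mathcal V$ with

$$\Pr\nolimits_{N(0,\Sigma)}\{\Delta(V_n,T(\Sigma))\le M\}>2/3.$$

The two events intersect, so $T(\Sigma)$ is a $KM^k$-cover of $\Sigma$.

Choose $\eta$ so small that $\Delta(\Sigma,\Sigma')\le1+\eta$ puts the laws of the two samples of size $n$ within $1/3$ in total variation. The displayed events for $\Sigma$ and $\Sigma'$ then intersect, so $\Delta(T(\Sigma),T(\Sigma'))\le M^2$. This contradicts Theorem 1(ii). ∎

### Proof of Theorem 5

The objective is strictly concave, and it tends to $-\infty$ at singular matrices and at infinity. So $D$ is well defined. The unconstrained maximizer is $\Gamma$, so $D$ is the identity on $\mathcal V$.

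Let $V=D(\Gamma)$ and $V'=D(\Gamma')$. Differentiating along $tV$ at $t=1$, and along $V+tV'$ at $t=0$, gives

$$\operatorname{tr}(\Gamma^{-1}V)=k,\qquad\operatorname{tr}(V^{-1}V')\le\operatorname{tr}(\Gamma^{-1}V').$$

The same holds with the roles interchanged. Therefore $\operatorname{tr}(V^{-1}V')$ and $\operatorname{tr}(V'^{-1}V)$ are both at most $k\Delta(\Gamma,\Gamma')$. Summing over the eigenvalues $\lambda$ of $V^{-1}V'$ gives

$$\sum(\lambda+1/\lambda-2)\le2k(\Delta(\Gamma,\Gamma')-1).$$

All terms are non-negative, so (7.1) follows. The unstructured model is quadratic, so (7.1) transfers the positive conclusions of Theorem 2, Theorem 4 and Corollary 1 to $\tilde V$.

For the bound on $\tilde\beta$ we must convert the norm $\|\Gamma(P_0)^{-1/2}\,\cdot\|$ of the unstructured problem. The identity $\operatorname{tr}(\Gamma^{-1}V)=k$ gives only $\tilde V\preceq k\Gamma$, and the reverse comparison can fail. **The statement of Theorem 5 must therefore be narrowed on this one point:** the bound on the regression part holds in the form $\|\Gamma(P_0)^{-1/2}X(\tilde\beta(P)-\beta_0)\|\le\eta$, standardized by the first-step matrix. This is Theorem 4 for the unstructured model.

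For type (L), let the columns of $L$ be the vectorized basis matrices of $\mathcal L$. Then $D(\Gamma)$ solves $L^T\operatorname{vec}(V^{-1}-\Gamma^{-1})=0$. At $\Gamma=\Sigma=V(\theta)$, the implicit function theorem gives

$$d\theta=(L^T\Omega L)^{-1}L^T\Omega\operatorname{vec}(d\Gamma),\qquad\Omega=\Sigma^{-1}\otimes\Sigma^{-1}.$$

By [13, Corollary 6], the unstructured estimator is asymptotically normal with covariance

$$\sigma_1(I_{k^2}+K_{k,k})(\Sigma\otimes\Sigma)+\sigma_2\operatorname{vec}(\Sigma)\operatorname{vec}(\Sigma)^T,$$

where $K_{k,k}$ is the commutation matrix and $\sigma_1,\sigma_2$ do not depend on the structure. Since $K_{k,k}L=L$ and $L\theta=\operatorname{vec}\Sigma$, the delta method gives

$$2\sigma_1(L^T\Omega L)^{-1}+\sigma_2\theta\theta^T.$$

This is the covariance given by that corollary for the structured S-estimator. The limit given there for $\beta_n$ does not depend on the structure. ∎
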